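# Tight Sample Complexity for Private Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples a differentially private (DP) algorithm needs to find an $(\alpha,\beta)$-Goldstein stationary point of an $L$-Lipschitz nonconvex loss in dimension $d$, starting from suboptimality $\Phi$. We give a pure $\varepsilon$-DP algorithm that solves the empirical problem, in any norm, with
$$O\Big(\frac{Ld}{\varepsilon\beta}\log\frac{\Phi}{\alpha\beta}\Big)$$
samples. Earlier bounds were polynomial in $\Phi/\alpha\beta$. The new bound is optimal up to an absolute constant under pure DP in every norm, and under approximate DP with polynomially small $\delta$ in the $\ell_\infty$ norm. The hard instances are convex, so in these settings nonconvexity costs no extra samples. We also treat stochastic objectives, where the bound is tight up to a logarithm in the $\ell_\infty$ norm. The algorithm takes time exponential in $d$. We do not determine the dimension dependence for the Euclidean norm under approximate DP.

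## 1 Introduction

Let $f(\cdot\,;\xi):\mathbb R^d\to\mathbb R$ be Lipschitz losses, with no convexity or smoothness assumed. A dataset $\mathcal D=(\xi_1,\dots,\xi_n)$ and a distribution $\mathcal P$ define the objectives
$$\widehat F^{\mathcal D}(x)=\frac1n\sum_{i=1}^n f(x;\xi_i)\quad\text{(empirical)},\qquad F(x)=\mathbb E_{\xi\sim\mathcal P}f(x;\xi)\quad\text{(stochastic)}.$$
In the stochastic problem the algorithm receives $\mathcal D\sim\mathcal P^n$. The usual goal for such losses is an $(\alpha,\beta)$-Goldstein stationary point: some average of subgradients taken within distance $\alpha$ of it should have norm at most $\beta$ (Goldstein, 1977; Zhang et al., 2020). Without privacy, the oracle complexity of this task is now understood (Cutkosky et al., 2023; Kornowski, 2026).

Under differential privacy (Dwork et al., 2006), the main question is the sample complexity. It is convenient to write
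$$\kappa:=\frac{\Phi}{\alpha\beta},$$
where $\Phi$ bounds the initial suboptimality. This is the number of steps of length $\alpha$ that a descent with slope $\beta$ can take.

Zhang, Tran and Cutkosky (2024) gave the first private algorithm for the problem, with sample complexity linear in $\kappa$. Kornowski, Liu and Talwar (2025) improved it, and solved the empirical problem with
$$\widetilde O\Big(\frac{L\,d^{3/4}\sqrt\kappa}{\varepsilon\beta}\Big)\tag{1}$$
samples. They also gave an exponential-time method whose cost scales as $\alpha^{-1/3}$, for a relaxed "component-wise" notion of stationarity. They asked for better upper bounds and for tight lower bounds.

The smooth case has a similar history. Private gradient methods reach gradient norm $\widetilde O((\sqrt d/\varepsilon n)^{2/3})$ (Arora et al., 2023; Tran and Cutkosky, 2022). Lowy, Ullman and Wright (2024) reach $\widetilde O(d^{2/3}/\varepsilon n)$ in exponential time, with polynomial dependence on a domain diameter and on the smoothness constant.

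All of these methods end with a private descent, and each descent step uses part of the privacy budget. We show that the resulting polynomial dependence on $\kappa$ is not intrinsic to the problem.

### 1.1 Our contributions

Our results are summarized in Table 1.

1. **An algorithm with logarithmic dependence on $\kappa$ (Theorem 3.1).** In any norm, a pure $\varepsilon$-DP algorithm solves the empirical problem with
$$n=O\Big(\frac{Ld\log\kappa}{\varepsilon\beta}\Big).\tag{2}$$
Up to logarithms, this improves on (1) whenever $\kappa\ge\sqrt d$. The guarantee is stronger than Goldstein stationarity: a *single* subgradient within distance $\alpha$ of the output is small.

2. **Stochastic objectives (Theorem 4.3).** The same algorithm works for the population loss with $O(L^2d\log\kappa/\beta^2)$ further samples. This needs a separate argument, because empirical Goldstein stationarity does not generalize (Proposition 4.1).

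3. **Matching lower bounds (Theorems 5.1 and 5.2).** Bound (2) is optimal up to a constant for pure DP in every norm, and for $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/\kappa$ in the $\ell_\infty$ norm. In the $\ell_\infty$ norm, the stochastic term is also necessary up to its logarithm. These bounds hold against all algorithms. Corollary 5.3 gives the optimal rate for smooth losses as well.

| Sample complexity | Empirical | Stochastic |
|---|---|---|
| Zhang et al. (2024), $\ell_2$ | | $\kappa\big(\frac{d}{\beta^2}+\frac{d^{3/2}}{\varepsilon\beta}\big)$ |
| Kornowski et al. (2025), single-pass, $\ell_2$ | | $\kappa\big(\frac{\sqrt d}{\beta^2}+\frac{d}{\varepsilon\beta}\big)$ |
| Kornowski et al. (2025), multi-pass, $\ell_2$ | $\frac{d^{3/4}\sqrt\kappa}{\varepsilon\beta}$ | $\frac d{\beta^2}+\frac{d^{3/4}\sqrt\kappa}{\varepsilon\beta}$ |
| **Upper bound**, pure DP, any norm | $\frac{d\log\kappa}{\varepsilon\beta}$ | $\frac{d\log\kappa}{\beta^2}+\frac{d\log\kappa}{\varepsilon\beta}$ |
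| **Lower bound**, $\delta\le\varepsilon\kappa^{-d}$, any norm | $\frac{d\log\kappa}{\varepsilon\beta}$ | $\frac{d\log\kappa}{\varepsilon\beta}$ |
| **Lower bound**, $\delta\le\varepsilon/\kappa$, $\ell_\infty$ | $\frac{d\log\kappa}{\varepsilon\beta}$ | $\frac d{\beta^2}+\frac{d\log\kappa}{\varepsilon\beta}$ |

*Table 1: Bounds for $L=1$. The first three rows hide logarithms and are attained in polynomial time. The last three hide only absolute constants.*

**What is not settled.** For the Euclidean norm with polynomially small $\delta$, our empirical bounds match in every parameter except $d$. In that norm, our stochastic bounds match only when $\varepsilon\lesssim\beta/L$ and $\delta\le\varepsilon\kappa^{-d}$. Our algorithm is not efficient.

### 1.2 Our techniques

We select the output in one step, using the exponential mechanism (McSherry and Talwar, 2007). Running this mechanism over a net is a known way to minimize nonconvex losses on bounded domains (Ganesh et al., 2023; Lowy et al., 2024). The question is which score to use.

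- The loss itself has sensitivity proportional to the diameter of the search region, which is of order $\alpha\kappa$.
- The Goldstein norm has small sensitivity, but it can vanish everywhere on a sample while being large for the population.

We instead measure how much the minimum of the loss drops when a ball of radius $\alpha/2$ is enlarged to radius $\alpha$. This score depends only on local differences of function values, so it has small sensitivity and it generalizes. A small score certifies stationarity. The argument behind Ekeland's variational principle (Ekeland, 1974) shows that the score is small on a whole ball of radius $\alpha/2$. A coarse net therefore suffices, which gives exactly the factor $\log\kappa$ that appears in the lower bound.

The lower bounds use the standard packing method (Hardt and Talwar, 2010) and Assouad's method.

## 2 Preliminaries

**Notation.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. Closed balls $\mathbb B(x,r)$ and Lipschitz constants refer to $\|\cdot\|$, and gradients are measured in $\|\cdot\|_*$. An $r$-net of a set is a subset whose balls of radius $r$ cover the set. A ball of radius $R$ has an $r$-net of size at most $(1+2R/r)^d$, and every such net has size at least $(R/r)^d$. We write $a\lesssim b$ for $a=O(b)$.

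**Nonsmooth optimization.** For a Lipschitz function $h$, let $\partial h$ be its Clarke subdifferential. It has a closed graph, contains $0$ at local minima, and satisfies $\partial(h+h')\subseteq\partial h+\partial h'$ (Clarke, 1990). Set
$$\partial_\alpha h(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\alpha)}\partial h(y),\qquad \mathcal G_\alpha h(x)=\min_{g\in\partial_\alpha h(x)}\|g\|_*.$$

**Definition 2.1.** A point $x$ is *$(\alpha,\beta)$-Goldstein stationary* for $h$ if $\mathcal G_\alpha h(x)\le\beta$.

**Assumption 2.2.** Every $f(\cdot\,;\xi)$ is $L$-Lipschitz. The objective $h$, which is either $\widehat F^{\mathcal D}$ or $F$, satisfies $h(x_0)-\inf h\le\Phi$ for a given point $x_0$.

An algorithm *solves* the empirical or stochastic problem if $\mathbb E\,\mathcal G_\alpha h(x^{\rm out})\le\beta$ whenever Assumption 2.2 holds. Throughout, $\kappa\ge2$.

**Differential privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$ for all events $E$ and all datasets differing in one entry. The case $\delta=0$ is called pure DP, or $\varepsilon$-DP. Iterating the definition shows that if $\mathcal D$ and $\mathcal D'$ differ in at most $k$ entries, then
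$$\Pr[\mathcal A(\mathcal D)\in E]\le e^{k\varepsilon}\big(\Pr[\mathcal A(\mathcal D')\in E]+\delta/\varepsilon\big).\tag{3}$$

**Proposition 2.3** (Exponential mechanism; McSherry and Talwar, 2007). *Let $\mathcal N$ be finite. Suppose that changing one entry of $\mathcal D$ changes each score $s(x,\mathcal D)$ by at most $\Delta$. Then sampling $x\in\mathcal N$ with probability proportional to $\exp(-\varepsilon s(x,\mathcal D)/2\Delta)$ is $\varepsilon$-DP, and*
$$\mathbb E\,s(x,\mathcal D)\le\min_{x'\in\mathcal N}s(x',\mathcal D)+\frac{2\Delta}{\varepsilon}\log|\mathcal N|.$$

The second claim follows by applying Jensen's inequality to $\mathbb E\exp(\varepsilon s/2\Delta)$.

## 3 Sample-optimal algorithm

For a Lipschitz function $h$, define the score
$$\mathcal S_\alpha h(x):=\frac2\alpha\Big(\min_{\mathbb B(x,\alpha/2)}h-\min_{\mathbb B(x,\alpha)}h\Big)\ \ge 0 .$$

> **Algorithm 1: Selection by local drop**
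>
> **Input:** dataset $\mathcal D$, initial point $x_0$, parameters $L,\Phi,\alpha,\beta,\varepsilon$.
>
> 1. Fix a data-independent $\frac\alpha2$-net $\mathcal N$ of $\mathbb B(x_0,6\Phi/\beta)$ with $|\mathcal N|\le(1+24\kappa)^d$.
> 2. Output $x^{\rm out}\in\mathcal N$ with probability proportional to $\exp\big(-\frac{\varepsilon n}{16L}\,\mathcal S_\alpha\widehat F^{\mathcal D}(x^{\rm out})\big)$.

**Theorem 3.1** (Empirical problem). *Algorithm 1 is $\varepsilon$-DP. Under Assumption 2.2 for $\widehat F^{\mathcal D}$, if*
$$n\ge\frac{32\,Ld\log(1+24\kappa)}{\varepsilon\beta},$$
*then*
$$\mathbb E\,\mathcal G_\alpha\widehat F^{\mathcal D}(x^{\rm out})\le\mathbb E\min\big\{\|g\|_*:\ g\in\partial\widehat F^{\mathcal D}(y),\ \|y-x^{\rm out}\|\le\alpha\big\}\le\beta .$$

**Remark 3.2.** The algorithm can be run with finitely many function values. Replace the two balls in the score by data-independent $\rho$-nets. The sensitivity bound below still holds, and each score changes by at most $2L\rho/\alpha$. Taking $\rho=\alpha\beta/L$ affects only the constants, and uses $n(2+\kappa L/\beta)^{O(d)}$ evaluations.

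**Remark 3.3.** In the Euclidean norm, getting close to a point with a small subgradient takes exponentially many oracle calls even without privacy (Kornowski and Shamir, 2022). The stronger guarantee in Theorem 3.1 therefore cannot be obtained efficiently. This does not rule out an efficient algorithm for the Goldstein guarantee.

The theorem rests on three properties of the score, which are proved in Section 6.1. First, a small score certifies stationarity.

**Lemma 3.4** (Certificate). *For every Lipschitz $h$ and every $x$, there are $y\in\mathbb B(x,\alpha)$ and $g\in\partial h(y)$ with $\|g\|_*\le\mathcal S_\alpha h(x)$. In particular, $\mathcal G_\alpha h(x)\le\mathcal S_\alpha h(x)$.*

Second, the net contains a point with a small score.

**Lemma 3.5** (Existence). *If $h$ is Lipschitz and $h(x_0)-\inf h\le\Phi$, then some $x\in\mathcal N$ has $\mathcal S_\alpha h(x)\le\beta/2$.*

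Third, the score is stable. Write $\operatorname{osc}_A u=\sup_Au-\inf_Au$.

**Lemma 3.6** (Sensitivity). *For all Lipschitz $h,h'$ and all $x$,*
$$|\mathcal S_\alpha h(x)-\mathcal S_\alpha h'(x)|\le\frac2\alpha\operatorname{osc}_{\mathbb B(x,\alpha)}(h-h').$$
*In particular, changing one entry of $\mathcal D$ changes $\mathcal S_\alpha\widehat F^{\mathcal D}(x)$ by at most $8L/n$.*

*Proof of Theorem 3.1.* By Lemma 3.6, Algorithm 1 is the exponential mechanism with $\Delta=8L/n$, so it is $\varepsilon$-DP. Proposition 2.3 and Lemma 3.5 give
$$\mathbb E\,\mathcal S_\alpha\widehat F^{\mathcal D}(x^{\rm out})\le\frac\beta2+\frac{16Ld\log(1+24\kappa)}{\varepsilon n}\le\beta .$$
Now apply Lemma 3.4. ∎

## 4 From empirical to population stationarity

One would like to deduce a stochastic guarantee from empirical Goldstein stationarity alone. This fails already in one dimension, for every sample size, and even if the radius is enlarged.

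**Proposition 4.1.** *For all $L,\alpha>0$ there are $L$-Lipschitz losses on $\mathbb R$ and a distribution $\mathcal P$ with the following properties.*

1. *For every $n$, almost surely $\mathcal G_\alpha\widehat F^{\mathcal D}(x)=0$ at every $x$.*
2. *For every $r>0$, we have $\mathcal G_rF(x)=L/2$ whenever $|x|>r$.*

Hence Proposition 5.1 of Kornowski et al. (2025) does not hold as stated. Its proof uses a uniform convergence theorem for gradients that requires smoothness. The example does not refute their stochastic sample bound, since their algorithm certifies stationarity of a smoothed objective. For related failures of uniform convergence of subdifferentials, see Areces, Duchi and Sommers (2026).

Our score does converge uniformly.

**Lemma 4.2** (Generalization). *For every fixed finite set $\mathcal N$ and $\mathcal D\sim\mathcal P^n$,*
$$\mathbb E\max_{x\in\mathcal N}\big|\mathcal S_\alpha\widehat F^{\mathcal D}(x)-\mathcal S_\alpha F(x)\big|\lesssim L\sqrt{\frac{d+\log|\mathcal N|}{n}}.$$

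**Theorem 4.3** (Stochastic problem). *There is an absolute constant $C$ such that, under Assumption 2.2 for $F$, Algorithm 1 satisfies $\mathbb E\,\mathcal G_\alpha F(x^{\rm out})\le\mathbb E\,\mathcal S_\alpha F(x^{\rm out})\le\beta$ whenever*
$$n\ge C\Big(\frac{L^2}{\beta^2}+\frac{L}{\varepsilon\beta}\Big)d\log\kappa .$$

*Proof.* Let $W$ be the maximum in Lemma 4.2. Lemma 3.5 applied to $F$ gives $\min_{\mathcal N}\mathcal S_\alpha\widehat F^{\mathcal D}\le\beta/2+W$. Applying Proposition 2.3 conditionally on $\mathcal D$, we get
$$\mathbb E\,\mathcal S_\alpha F(x^{\rm out})\le\frac\beta2+\frac{16L\log|\mathcal N|}{\varepsilon n}+2\,\mathbb EW.$$
Since $\log|\mathcal N|\lesssim d\log\kappa$, the last two terms sum to at most $\beta/2$ when $C$ is large enough. Lemma 3.4 gives the first inequality. ∎

## 5 Lower bounds

We treat a family of norms at once. Split $x\in\mathbb R^d$ into blocks $x^{(1)},\dots,x^{(d/p)}\in\mathbb R^p$. A *$p$-block norm* has the form $\|x\|=\max_j|x^{(j)}|$, where $|\cdot|$ is any norm on $\mathbb R^p$. Its dual is $\|g\|_*=\sum_j|g^{(j)}|_*$. Every norm is a $d$-block norm, and $\ell_\infty$ is a $1$-block norm.

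**Theorem 5.1** (Cost of privacy). *Let $\|\cdot\|$ be a $p$-block norm, and suppose $\varepsilon\le1$, $\delta\le\varepsilon/64$, $\beta\le L/32$ and $\kappa\ge2^{12}$. Every $(\varepsilon,\delta)$-DP algorithm that solves the empirical or the stochastic problem has*
$$n\ge\frac{Ld}{192\,\varepsilon\beta}\min\Big\{\frac{\log\kappa}2,\ \frac{\log(\varepsilon/\delta)}p\Big\}.$$
*This holds even for convex losses.*

Together with Theorem 3.1, this shows that in this parameter range the empirical sample complexity is
$$\Theta\Big(\frac{Ld\log\kappa}{\varepsilon\beta}\Big)\qquad\text{for all }0\le\delta\le\varepsilon\kappa^{-p}.$$
By Theorem 4.3, the stochastic problem has the same complexity if, in addition, $\varepsilon\le\beta/L$. In the $\ell_\infty$ norm, the next theorem covers larger $\varepsilon$ up to a factor $\log\kappa$.

**Theorem 5.2** (Cost of sampling). *Let $\|\cdot\|=\|\cdot\|_\infty$, $\beta\le L/8$ and $\kappa\ge8$. Every algorithm that solves the stochastic problem, private or not, has $n\ge L^2d/(96\beta^2)$.*

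The results extend to $H$-smooth losses, meaning that $\|\nabla f(x;\xi)-\nabla f(y;\xi)\|_*\le H\|x-y\|$.

**Corollary 5.3** (Smooth losses). *Suppose the losses are also $H$-smooth, with $\Phi H\ge L^2$, $\beta\le2^{-12}L$ and $\varepsilon\le1$. Put $\kappa'=\Phi H/(L\beta)$. The sample complexity of achieving $\mathbb E\|\nabla\widehat F^{\mathcal D}(x^{\rm out})\|_*\le\beta$ under $(\varepsilon,\delta)$-DP is*
$$\Theta\Big(\frac{Ld\log\kappa'}{\varepsilon\beta}\Big)$$
*in the Euclidean norm for $\delta\le\varepsilon\kappa'^{-d}$, and in the $\ell_\infty$ norm for $\delta\le\varepsilon/\kappa'$.*

## 6 Proofs

### 6.1 Proofs from Section 3

*Proof of Lemma 3.4.* Let $y_0$ minimize $h$ on $\mathbb B(x,\alpha/2)$, and fix $s>\mathcal S_\alpha h(x)$. Consider
$$\varphi(y)=h(y)+s\|y-y_0\|\qquad\text{on }\mathbb B(y_0,\alpha/2)\subseteq\mathbb B(x,\alpha).$$
On the boundary of this ball,
$$\varphi(y)\ge\min_{\mathbb B(x,\alpha)}h+\frac{s\alpha}2>h(y_0)=\varphi(y_0).$$
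So $\varphi$ attains its minimum at an interior point $y_s$. By the sum rule, some $g_s\in\partial h(y_s)$ has $\|g_s\|_*\le s$. Let $s$ decrease to $\mathcal S_\alpha h(x)$ and pass to a convergent subsequence of $(y_s,g_s)$. The closed graph property gives the claim. ∎

*Proof of Lemma 3.5.* Let $\gamma=\beta/6$. The function $h(y)+\gamma\|y-x_0\|$ is continuous and coercive, so it has a minimizer $x^*$. Comparing with $y=x_0$ gives $\|x^*-x_0\|\le\Phi/\gamma=6\Phi/\beta$. Comparing with any $y$ and using the triangle inequality gives
$$h(y)\ge h(x^*)-\gamma\|y-x^*\|.$$
Choose $x\in\mathcal N$ within distance $\alpha/2$ of $x^*$. Then $\min_{\mathbb B(x,\alpha/2)}h\le h(x^*)$ and $\min_{\mathbb B(x,\alpha)}h\ge h(x^*)-\frac32\gamma\alpha$. Hence $\mathcal S_\alpha h(x)\le3\gamma=\beta/2$. ∎

*Proof of Lemma 3.6.* Suppose $a\le h-h'\le b$ on $\mathbb B(x,\alpha)$. For every compact $A\subseteq\mathbb B(x,\alpha)$ we have $\min_Ah-\min_Ah'\in[a,b]$. Subtracting these statements for the two balls proves the first claim.

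For neighboring datasets, $\widehat F^{\mathcal D}-\widehat F^{\mathcal D'}$ is $2L/n$-Lipschitz. Its oscillation on a ball of radius $\alpha$ is thus at most $4L\alpha/n$. ∎

### 6.2 Proofs from Section 4

*Proof of Proposition 4.1.* A sample is a sequence $\xi=(\xi(1),\xi(2),\dots)$ of independent fair bits. For almost every $t\ge0$, let $j(t)$ be the integer $j\ge1$ for which the fractional part of $t/\alpha$ lies in $[2^{-j},2^{1-j})$. Define
$$f(x;\xi)=L\int_0^{|x|}\xi(j(t))\,dt .$$
These losses are $L$-Lipschitz and $F(x)=L|x|/2$, which proves the second claim.

Almost surely, some index $j$ has $\xi_i(j)=0$ for all $i\le n$. For every $x$, the set $\{|y|:|y-x|\le\alpha\}$ is an interval of length at least $\alpha$. It therefore contains an open interval on which $j(t)=j$. The empirical loss is constant on the corresponding interval in $\mathbb B(x,\alpha)$, so $0\in\partial_\alpha\widehat F^{\mathcal D}(x)$. ∎

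*Proof of Lemma 4.2.* Let $u=\widehat F^{\mathcal D}-F$ and $Z_x=\sup_{y\in\mathbb B(x,\alpha)}|u(y)-u(x)|$. By Lemma 3.6, it suffices to bound $\frac4\alpha\mathbb E\max_{x\in\mathcal N}Z_x$.

By Hoeffding's lemma, $u(y)-u(y')$ is centered and sub-Gaussian with parameter $L\|y-y'\|/\sqrt n$. Dudley's entropy bound (Boucheron et al., 2013, Chapter 13) gives
$$\mathbb EZ_x\lesssim\frac L{\sqrt n}\int_0^\alpha\sqrt{d\log(1+2\alpha/r)}\,dr\lesssim L\alpha\sqrt{\frac dn}.$$
Changing one sample changes $Z_x$ by at most $2L\alpha/n$. By the bounded differences inequality, $Z_x-\mathbb EZ_x$ is sub-Gaussian with parameter $L\alpha/\sqrt n$. Therefore
$$\mathbb E\max_{x\in\mathcal N}Z_x\lesssim L\alpha\sqrt{\frac dn}+L\alpha\sqrt{\frac{\log|\mathcal N|}n}.\qquad∎$$

### 6.3 Proofs from Section 5

*Proof of Theorem 5.1.* Take $x_0=0$ and put
$$M=d/p,\qquad N=\min\{\kappa^{p/2},\varepsilon/\delta\}\ge64,\qquad k_0=\Big\lfloor\frac{\log(N/4)}\varepsilon\Big\rfloor\ge\frac{\log N}{3\varepsilon}.$$
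We show that no $(\varepsilon,\delta)$-DP algorithm succeeds when $n\le LMk_0/(64\beta)$. This implies the stated bound.

*Objectives.* Let $\mathcal T$ be a maximal subset of $\{t\in\mathbb R^p:|t|\le\alpha\kappa/8\}$ with pairwise distances greater than $8\alpha$. It is an $8\alpha$-net of this ball, so $|\mathcal T|\ge(\kappa/64)^p\ge\kappa^{p/2}$.

A data point is a triple $(j,t,\lambda)\in[M]\times\mathcal T\times[0,L]$, with the convex $L$-Lipschitz loss $\lambda|x^{(j)}-t|$. Fix one data point with $\lambda=0$ and call it *null*. Draw $t_1,t_2,\dots$ independently and uniformly from $\mathcal T$. For some $m\le M$, the objective will be
$$h(x)=\frac{8\beta}m\sum_{j=1}^m|x^{(j)}-t_j|.$$
It satisfies $h(0)-\inf h\le8\beta\cdot\alpha\kappa/8=\Phi$.

Say that $x$ *hits* block $j$ if $|x^{(j)}-t_j|\le4\alpha$. Suppose $x$ misses block $j$. Let $g$ be a subgradient of $|\cdot-t_j|$ at a point $y$ within distance $\alpha$ of $x^{(j)}$. Then
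$$\langle g,x^{(j)}-t_j\rangle\ge|y-t_j|-\alpha\ge|x^{(j)}-t_j|-2\alpha\ge\tfrac12|x^{(j)}-t_j|.$$
This inequality passes to convex combinations, so each such combination has dual norm at least $1/2$. Summing over blocks,
$$\mathcal G_\alpha h(x)\ge\frac{4\beta}m\,\#\{j\le m:\ x\text{ misses block }j\}.\tag{4}$$

*Datasets.* For the stochastic problem, let $m=M$. With probability $8\beta/L$, a sample is $(j,t_j,L)$ for a uniformly random $j\in[M]$. Otherwise it is null. Then $F=h$. The number $K_j$ of non-null samples in block $j$ has mean at most $k_0/8$, so $\Pr[K_j>k_0]\le1/8$.

For the empirical problem, let $q=\lceil8\beta n/L\rceil\le Mk_0$.

- If $q\le M$, take $m=q$ and $k=1$. Then $mk=q\le n$.
- If $q>M$, take $m=M$ and $k=\lceil q/M\rceil\le k_0$. Then $q\ge2$, so $q\le mk<2q\le32\beta n/L\le n$.

In both cases $\lambda:=8\beta n/(mk)\le L$. The dataset consists of $k$ copies of $(j,t_j,\lambda)$ for each $j\le m$, padded with null points. Then $\widehat F^{\mathcal D}=h$ and $K_j=k\le k_0$.

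*Privacy.* Fix $j\le m$. Condition on the positions of the non-null samples, on their blocks, and on all $t_{j'}$ with $j'\ne j$. Suppose that $K_j\le k_0$.

Replacing the $K_j$ samples of block $j$ by null points gives a dataset that does not depend on $t_j$. The balls of radius $4\alpha$ around the points of $\mathcal T$ are disjoint. So the output on this dataset hits block $j$ with probability at most $1/|\mathcal T|$. By (3), the output on the actual dataset hits block $j$ with probability at most
$$e^{k_0\varepsilon}\Big(\frac1{|\mathcal T|}+\frac\delta\varepsilon\Big)\le\frac N4\cdot\frac2N=\frac12 .$$
Removing the conditioning, each block is missed with probability at least $3/8$. By (4), $\mathbb E\,\mathcal G_\alpha h(x^{\rm out})\ge3\beta/2$ on average over $t_1,\dots,t_m$. The same bound therefore holds for some fixed choice of these points. ∎

*Proof of Theorem 5.2.* Take $x_0=0$, $\gamma=4\beta/L\le1/2$ and $I=[-2\alpha,2\alpha]$. Let $\Pi_I$ be the projection onto $I$. A data point $(j,\sigma)\in[d]\times\{\pm1\}$ has the $L$-Lipschitz loss
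$$f(x;j,\sigma)=L\sigma\,\Pi_I(x_j)+L\gamma\operatorname{dist}(x_j,I).$$
Draw $\theta\in\{\pm1\}^d$ uniformly. Under $\mathcal P_\theta$, the index $j$ is uniform and $\mathbb E[\sigma\mid j]=\gamma\theta_j$. The population loss is
$$F(x)=\frac{4\beta}d\sum_{j=1}^d\big(|x_j+2\alpha\theta_j|-2\alpha\big),$$
and its initial gap is $8\alpha\beta\le\Phi$. If $\theta_jx_j\ge0$, then $|x_j+2\alpha\theta_j|>\alpha$, so every element of $\partial_\alpha F(x)$ has $j$-th coordinate $4\beta\theta_j/d$. Hence
$$\mathcal G_\alpha F(x)\ge\frac{4\beta}d\,\#\{j:\theta_jx_j\ge0\}.$$

Two distributions $\mathcal P_\theta$ whose indices differ in one coordinate have KL divergence $\frac\gamma d\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2/d$. Suppose $n<d/(6\gamma^2)=L^2d/(96\beta^2)$. By Pinsker's inequality, their $n$-fold products are at total variation distance less than $1/2$. Thus $\Pr[\theta_jx^{\rm out}_j\ge0]>1/4$ for every $j$, and $\mathbb E\,\mathcal G_\alpha F(x^{\rm out})>\beta$. ∎

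*Proof of Corollary 5.3.* For an $H$-smooth function $h$ we have $\|\nabla h(x)\|_*\le\mathcal G_\alpha h(x)+H\alpha$. Apply Theorem 3.1 with radius $\beta/2H$ and accuracy $\beta/2$. The resulting value of $\kappa$ is $4\Phi H/\beta^2\le4\kappa'^2$, which gives the upper bound.

For the lower bound, repeat the proof of Theorem 5.1 with $\alpha=L/H$, so that $\kappa=\kappa'\ge2^{12}$. Take $p=d$ for the Euclidean norm and $p=1$ for $\ell_\infty$. In the losses, replace $|u|$ by $\psi(u)=\sqrt{\|u\|_2^2+\alpha^2}$.

The new losses are $L$-Lipschitz and $H$-smooth. The gap bound still holds because $\psi(t)-\psi(0)\le\|t\|_2$. Finally, $\|\nabla\psi(u)\|_2\ge1/2$ whenever $\|u\|_2>4\alpha$, so (4) holds with $\|\nabla h(x)\|_*$ on the left. The rest of the proof is unchanged. ∎

## 7 Discussion

We determined, up to a constant, the sample complexity of privately finding a Goldstein-stationary point of an empirical loss. The result covers pure DP in every norm, and approximate DP with polynomially small $\delta$ in the $\ell_\infty$ norm. Convex losses are already worst-case instances in these settings. Moreover, for fixed $d$, no lower bound against all private algorithms can grow polynomially in $1/\alpha$ or $\Phi$, whatever the value of $\delta$.

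Three questions remain open.

1. In the Euclidean norm, approximate DP reduces the cost of mean estimation from $d$ to $\sqrt d$. Our results do not say whether a comparable saving can be combined with logarithmic dependence on $\kappa$.
2. The factor $d$ in the statistical term of Theorem 4.3 is necessary in $\ell_\infty$, but we have no matching lower bound in the Euclidean norm. Can it be removed there while keeping the optimal privacy term?
3. Can an algorithm running in time polynomial in $d$ and $\kappa$ find Goldstein-stationary points with a number of samples that is logarithmic in $\kappa$?

## References

- F. Areces, J. Duchi and M. Sommers. Finding a stationary point of a stochastic convex problem. arXiv:2607.06883, 2026.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
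- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.
- A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47, 1974.
- A. Ganesh, D. Liu, S. Oh and A. Thakurta. Private (stochastic) non-convex optimization revisited: second-order stationary points and excess risks. *NeurIPS*, 2023.
- A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13, 1977.
- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
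- G. Kornowski, D. Liu and K. Talwar. Improved sample complexity for private nonsmooth nonconvex optimization. *ICML*, 2025. arXiv:2410.05880.
- G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 23, 2022.
- A. Lowy, J. Ullman and S. J. Wright. How to make the gradients small privately: improved rates for differentially private non-convex optimization. *ICML*, 2024.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- H. Tran and A. Cutkosky. Momentum aggregation for private non-convex ERM. *NeurIPS*, 2022.
- J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
- Q. Zhang, H. Tran and A. Cutkosky. Private zeroth-order nonsmooth nonconvex optimization. *ICLR*, 2024.
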